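# Sample Complexity Bounds for Lipschitz Markov Games with and without a Public Coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz continuity of the transitions in Wasserstein distance is a standard assumption for reinforcement learning with continuous states. In general-sum games it does not make equilibrium values continuous, and the cost of learning an equilibrium has been unknown. We study this cost for $d$-dimensional states, horizon $H$, observed actions, and unrestricted memory. If the players share a public coin, an $\varepsilon$-equilibrium takes $\widetilde\Theta(\varepsilon^{-(2d+2)})$ samples for every $H\ge2$. Without the coin, a Nash equilibrium takes $\varepsilon^{-\Theta(dH)}$ samples, already for two players with at most three actions each. With a mediator, the single-agent rate $\widetilde\Theta(\varepsilon^{-(d+2)})$ is recovered.

## 1 Introduction

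*Markov games* (Shapley, 1953) extend Markov Decision Processes (MDPs) to several agents with different rewards. With finitely many states, Nash and correlated equilibria can both be learned at rate $\varepsilon^{-2}$ with polynomial dependence on the horizon (Liu et al., 2021; Song et al., 2022). With continuous states, some regularity is needed. For MDPs, a common choice is Lipschitz continuity of the transitions in Wasserstein distance (Rachelson and Lagoudakis, 2010). Unlike continuity in total variation, it covers deterministic dynamics.

This assumption works for MDPs and zero-sum games because their values inherit the regularity of the model. General-sum games are different: a nearly indifferent player may switch actions between two close states and change another player's payoff by a constant. For this reason, Saldi et al. (2024) need setwise continuity to discretize general-sum games, whereas weak continuity suffices for zero-sum games and teams. To our knowledge, the sample complexity of general-sum games under the Wasserstein assumption has remained open.

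We show that the answer depends on the randomness that the players share. The table gives the exponent of $1/\varepsilon$, up to logarithms, for every $H\ge2$.

| Shared randomness | Lower bound | Upper bound |
|---|---|---|
| Private recommendations | $d+2$ | $d+2$ |
| Public coin | $2d+2$ | $2d+2$ |
| None (Nash), two players | $\frac12(dH+2)$ | $dH+2$ |
| None (Nash), $4q-2$ players | $\frac{q}{q+1}(dH+2)$ | $dH+2$ |

Thus, a coin that carries no information about the game removes the horizon from the exponent.

Our starting point is the analysis of configurable MDPs by Metelli (2024). It bounds the effect of changing the transitions by an average Wasserstein distance, multiplied by a Lipschitz semi-norm that is propagated through the dynamics. Only one of the two systems being compared has to be regular. In a game, the opponents configure each player's environment, but their policies have no controlled Lipschitz constant. In Section 3, we therefore apply the propagation to the support functions of certain *sets* of values. These sets serve as the regular side of the comparison in Section 4, which treats the public coin. Section 5 treats Nash and mediated equilibria and compares the results with earlier work.

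## 2 Preliminaries

We fix the mathematical tools (Section 2.1) and the learning problem (Section 2.2).

### 2.1 Mathematical Background

**Lipschitz Continuity and Wasserstein Distance.** We write $\|\cdot\|$ for the sup norm, $\|f\|_L$ for the Lipschitz semi-norm, and $\mathcal W$ for the $L_1$-Wasserstein distance. By Kantorovich duality,
$$\Big|\int f\,\mathrm dp-\int f\,\mathrm dp'\Big|\le\|f\|_L\,\mathcal W(p,p').\tag{1}$$

**Convex Sets.** The support function of a nonempty compact convex set $K$ is $K[\lambda]=\max_{y\in K}\langle\lambda,y\rangle$. Every finite sublinear function is the support function of exactly one such set. The Hausdorff distance in the sup norm satisfies
$$D(K,K')=\sup_{\|\lambda\|_1=1}\big|K[\lambda]-K'[\lambda]\big|.$$

**Concentration.** By Hoeffding's inequality, $T$ empirical means of $[0,H]$-valued variables are all $\alpha$-accurate with probability at least $1-\delta$, provided that each uses
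$$\big\lceil H^2\log(2T/\delta)/(2\alpha^2)\big\rceil\tag{2}$$
independent samples. Our algorithms run backward in time with fresh samples, so this applies at each step conditionally on the later steps.

### 2.2 Markov Games

A game has $m\ge2$ players, horizon $H\ge2$, state space $\mathcal S=[0,1]^d$, and initial distribution $\mu$. At step $h$, player $i$ has a finite action set $\mathcal A_{i,h}$, and there are at most $A$ joint actions. Joint action $a$ in state $s$ yields rewards $r_h(s,a)\in[0,1]^m$ and a next state drawn from $p_h(\cdot|s,a)$. We write $p_hf(s,a)=\int f(s')\,p_h(\mathrm ds'|s,a)$. All players observe and remember all states and past actions.

**Equilibria.** We consider three classes of measurable strategy profiles.

- *Independent:* the players draw their actions independently, given the history.
- *Public:* the same, except that before acting at step $h$ everyone sees a fresh uniform variable $\xi_h$, the *coin*, which joins the history.
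- *Mediated:* a mediator draws a joint action, given the history and its past draws, and privately recommends to each player their own component.

Let $J_i$ be the expected total reward of player $i$. A profile $\pi$ is an $\varepsilon$-equilibrium if
$$\mathrm{Gap}(\pi)=\max_i\sup_{\pi_i'}\big(J_i(\pi_i',\pi_{-i})-J_i(\pi)\big)\le\varepsilon,$$
where $\pi_i'$ may use everything that player $i$ observes. The independent class gives Nash equilibria, and the mediated class gives extensive-form correlated equilibria.

**Sample Complexity.** A query $(h,s,a)$ returns a fresh next state and a random vector in $[0,1]^m$ with mean $r_h(s,a)$. A learner makes adaptive queries and then outputs a profile. We denote by $N^{\rm ind}(\varepsilon)$, $N^{\rm pub}(\varepsilon)$, and $N^{\rm med}(\varepsilon)$ the smallest budgets that yield an $\varepsilon$-equilibrium of each class, with probability at least $3/4$, in every game satisfying Assumption 1 below.

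Asymptotic notation refers to $\varepsilon\to0$ with $d,H,m,A$ fixed. The upper bounds do not require knowing $\mu$. The lower bounds hold with uniform $\mu$ and known deterministic rewards.

## 3 Lipschitz Markov Games

We now state the regularity condition and identify an object that inherits it.

**Assumption 1 (Lipschitz Markov Game).** For all $h,a,s,\bar s$,
$$\|r_h(s,a)-r_h(\bar s,a)\|\le\|s-\bar s\|,\qquad\mathcal W\big(p_h(\cdot|s,a),p_h(\cdot|\bar s,a)\big)\le\|s-\bar s\|.$$

**Value Sets.** We describe a profile by a pair $(u,v)\in\mathbb R^{2m}$, where $u_i$ is the value of player $i$ and $v_i$ is their best-response value. Equilibria correspond to the *diagonal* $\{u=v\}$.

For a product distribution $x$ over joint actions and pairs $w_a=(u_a,v_a)$, let $\Phi(x,w)$ be the pair with components
$$u_i=\sum_ax(a)\,u_{a,i},\qquad v_i=\max_{a_i}\sum_{a_{-i}}x_{-i}(a_{-i})\,v_{(a_i,a_{-i}),i}.$$
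For nonempty compact convex sets $K=(K_a)_a$, define the compact convex set
$$\Gamma(K)=\mathrm{conv}\{\Phi(x,w):x\text{ is a product distribution},\ w_a\in K_a\}.$$
Averages and maxima are non-expansive. Hence
$$\|\Phi(x,w)-\Phi(x,w')\|\le\max_a\|w_a-w'_a\|,\qquad D(\Gamma(K),\Gamma(K'))\le\max_aD(K_a,K'_a).\tag{3}$$

Let $\bar r_h=(r_h,r_h)$ and $\mathcal V_{H+1}(s)=\{0\}$. The *value sets* are defined by
$$\mathcal Q_h(s,a)[\lambda]=\langle\lambda,\bar r_h(s,a)\rangle+\int\mathcal V_{h+1}(s')[\lambda]\,p_h(\mathrm ds'|s,a),\qquad\mathcal V_h(s)=\Gamma(\mathcal Q_h(s,\cdot)).$$

**Lemma 1.** *For all $h,s,\bar s$, the set $\mathcal V_h(s)$ lies in $[0,H-h+1]^{2m}$, meets the diagonal, and satisfies*
$$D(\mathcal V_h(s),\mathcal V_h(\bar s))\le(H-h+1)\|s-\bar s\|.$$

*Proof.* We use backward induction. The integrand is continuous in $s'$ and sublinear in $\lambda$, so $\mathcal Q_h(s,a)$ is well defined. Its support function is at most that of the stated box, and $\Gamma$ preserves the box.

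For $\|\lambda\|_1=1$, the integrand is $(H-h)$-Lipschitz. By (1) and Assumption 1, $\mathcal Q_h(\cdot,a)[\lambda]$ is $(H-h+1)$-Lipschitz. The bound on $D$ follows from (3).

If $\lambda$ is orthogonal to the diagonal, then $\langle\lambda,\bar r_h\rangle=0$ and $\mathcal V_{h+1}(s')[\lambda]\ge0$. Thus $\mathcal Q_h(s,a)[\lambda]\ge0$. No hyperplane strictly separates $\mathcal Q_h(s,a)$ from the diagonal, so this set contains a point $w_a=(u_a,u_a)$. If $x$ is a Nash equilibrium of the one-shot game $(u_a)_a$, then $\Phi(x,w)$ is diagonal. ∎

No Lipschitz constant of a policy appears in this bound. The reason is that the recursion imposes no incentive constraints: it records the incentives in $v$ and retains the pairs that are not equilibria.

## 4 Bounds for Public Equilibria

We first turn Lemma 1 into a learner (Section 4.1), and then show that its exponent is optimal (Section 4.2).

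### 4.1 Upper Bound

**Theorem 1.** *There is a universal constant $C$ such that, for $\varepsilon,\delta\in(0,1)$,*
$$mAH^7\,(CdH^6)^d\;\varepsilon^{-(2d+2)}\log\frac{dHA}{\varepsilon\delta}$$
*queries suffice to output a public profile that, with probability at least $1-\delta$, is an $\varepsilon$-equilibrium from every initial state.*

*Proof.* Set $\alpha=\varepsilon/(24H^2)$, $k=\lceil H/\alpha\rceil$, and $k'=\lceil2dH/\alpha\rceil$. Let $G\subset Z$ be the regular grids in $\mathcal S$ with spacings $1/k$ and $1/(kk')$. Let $z(s)$ be a nearest point of $Z$ to $s$.

Let $\varphi(\cdot|s)$ be the distribution on $G$ that rounds each coordinate of $s$ to an adjacent grid value, independently and without bias. It moves $s$ by at most $1/k$, and it is $dk$-Lipschitz in total variation. Finally, let $\Lambda$ be an $(\alpha/H)$-net, in $\ell_1$, of the unit $\ell_1$-sphere of $\mathbb R^{2m}$, with $|\Lambda|\le(3H/\alpha)^{2m}$.

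**Algorithm.** Start from $\widehat{\mathcal V}_{H+1}=\{0\}$. For $h=H,\dots,1$, do the following, where the index $h$ is omitted from $y_\lambda$, $f_\lambda$, and $\widehat Q_\lambda$.

1. For $\lambda\in\Lambda$ and $c\in G$, choose $y_\lambda(c)$ maximizing $\langle\lambda,\cdot\rangle$ over $\widehat{\mathcal V}_{h+1}(c)$. Put $f_\lambda(s')=\sum_c\varphi(c|s')\,y_\lambda(c)$.
2. For $z\in Z$ and each $a$, query $(h,z,a)$ as many times as in (2), with $T=2mHA|Z||\Lambda|$. For each $\lambda$, let $\widehat Q_\lambda(z,a)$ be the empirical estimate of $Q_\lambda(z,a)$, where $Q_\lambda=\bar r_h+p_hf_\lambda$.
3. Put $\widehat{\mathcal Q}_h(z,a)=\mathrm{conv}\{\widehat Q_\lambda(z,a):\lambda\in\Lambda\}$ and $\widehat{\mathcal V}_h(z)=\Gamma(\widehat{\mathcal Q}_h(z,\cdot))$.

All sets at step $h$ lie in $[0,H-h+1]^{2m}$. Since $|Z|\le(7dH^2/\alpha^2)^d$, the number of queries is as stated.

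We work on the event that all estimates are $\alpha$-accurate. Each coordinate of $f_\lambda$ is $Hdk$-Lipschitz, so (1) gives, for every $s$,
$$\|\widehat Q_\lambda(z(s),a)-Q_\lambda(s,a)\|\le\alpha+\frac{1+Hdk}{kk'}\le2\alpha.\tag{4}$$

**Accuracy of the sets.** We claim that, for all $z\in Z$,
$$D(\widehat{\mathcal V}_h(z),\mathcal V_h(z))\le4(H-h+1)\alpha.\tag{5}$$
Assume this at step $h+1$. Fix $z$, $a$, and $\lambda$ with $\|\lambda\|_1=1$, and let
$$I=\langle\lambda,\bar r_h(z,a)\rangle+\int\sum_c\varphi(c|s')\,\widehat{\mathcal V}_{h+1}(c)[\lambda]\;p_h(\mathrm ds'|z,a).$$
The induction hypothesis and Lemma 1 give $|I-\mathcal Q_h(z,a)[\lambda]|\le4(H-h)\alpha+\alpha$.

Every $\lambda'\in\Lambda$ satisfies $\langle\lambda,Q_{\lambda'}(z,a)\rangle\le I$. For the $\lambda'$ nearest to $\lambda$,
$$\langle\lambda,y_{\lambda'}(c)\rangle\ge\widehat{\mathcal V}_{h+1}(c)[\lambda']-\alpha\ge\widehat{\mathcal V}_{h+1}(c)[\lambda]-2\alpha,$$
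so $\langle\lambda,Q_{\lambda'}(z,a)\rangle\ge I-2\alpha$. Adding the sampling error gives $|\widehat{\mathcal Q}_h(z,a)[\lambda]-I|\le3\alpha$. Now (3) proves (5).

Combining (5) with Lemma 1, whenever $\varphi(c|s)>0$ we have
$$D\big(\widehat{\mathcal V}_h(c),\widehat{\mathcal V}_h(z(s))\big)\le8H\alpha+2\alpha\le9H\alpha.\tag{6}$$

**The profile.** At step $h$ in state $s$, the players hold a common *promise* $y\in\widehat{\mathcal V}_h(z(s))$. The initial promise depends only on $z(s_1)$ and is within $4H\alpha$ of the diagonal. Such a promise exists by Lemma 1 and (5). Play proceeds as follows.

1. Write $y$ as a finite convex combination $\sum_t\beta_t\Phi(x^t,w^t)$, with $w_a^t\in\widehat{\mathcal Q}_h(z(s),a)$. The coin draws $t\sim\beta$, and the players play $x^t$.
2. After observing $a$ and $s'$, write $w_a^t$ as a convex combination $\sum_\lambda\beta'_\lambda\widehat Q_\lambda(z(s),a)$. The next coin draws $\lambda\sim\beta'$ and $c\sim\varphi(\cdot|s')$ independently.
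3. The new promise $y'$ is a point of $\widehat{\mathcal V}_{h+1}(z(s'))$ nearest to $y_\lambda(c)$.

Only finitely many promises can occur. We fix all these choices in advance, so the profile is measurable.

**The promises are kept.** Let $Y_h(s,y)$ be the pair of true values and best-response values of this profile, before $t$ is drawn. A deviating player faces an MDP with state $(s,y,t)$. Dynamic programming therefore gives
$$Y_h(s,y)=\sum_t\beta_t\Phi(x^t,\widetilde w^t),\qquad\widetilde w_a^t=\bar r_h(s,a)+\mathbb E[Y_{h+1}(s',y')\mid s,y,t,a].$$

Let $e_h=\sup\|Y_h(s,y)-y\|$, so that $e_{H+1}=0$. By (6), $\|y'-y_\lambda(c)\|\le9H\alpha$. Hence $\widetilde w_a^t$ is within $e_{h+1}+9H\alpha$ of
$$\bar r_h(s,a)+\mathbb E[y_\lambda(c)]=\sum_\lambda\beta'_\lambda Q_\lambda(s,a).$$
By (4), this vector is within $2\alpha$ of $w_a^t$. Thus (3) gives $e_h\le e_{h+1}+10H\alpha$.

It follows that $Y_1$ is within $10H^2\alpha+4H\alpha\le12H^2\alpha$ of the diagonal. The gap is therefore at most $24H^2\alpha=\varepsilon$. ∎

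For fixed $d$, the bound is polynomial in $H$ and $1/\varepsilon$. The same two grids serve every step, because the test functions $f_\lambda$ are always rebuilt on the coarse grid. Their semi-norms do not compound.

### 4.2 Lower Bound

The fine grid has spacing of order $\varepsilon^2$, whereas order $\varepsilon$ is enough for an MDP. The next result, proved in Appendix A, shows that this extra cost is necessary.

**Theorem 2.** *If $A\ge4$, then $N^{\rm pub}(\varepsilon)=\Omega(\varepsilon^{-(2d+2)})$.*

In the hard game, two states at distance of order $\varepsilon$ give one player very different payoffs. Under Assumption 1, the probabilities of reaching them can vary with slope of order $1/\varepsilon$. Keeping that player indifferent requires knowing these probabilities to within order $\varepsilon$.

## 5 Bounds for Nash and Mediated Equilibria

We now remove the coin (Section 5.1) and then strengthen it to a mediator (Section 5.2). Section 5.3 relates the results to the literature.

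### 5.1 Nash Equilibria

**Theorem 3.** *Let $q\ge1$ be an integer and $\ell=2q-1$. If $m\ge2\ell$ and $A\ge2^\ell(2\ell+1)$, then*
$$N^{\rm ind}(\varepsilon)=\Omega\big(\varepsilon^{-\frac q{q+1}(dH+2)}\big).$$

Observed actions create two difficulties for a lower bound. An unused action can be deterred by a threat that costs nothing, and a rarely used action can serve as a public coin. We build a game in which every joint action is either played with constant probability or ends the game.

**The game.** Let $\kappa=8^{-\ell-1}$ and $0<g\le2^{-H}$. Let $F$ be the multilinear extension of the majority of $\ell$ signs:
$$F(z)=1-2\sum_{T\subseteq[\ell],\,|T|\ge q}\ \prod_{j\in T}\frac{1-z_j}2\prod_{j\notin T}\frac{1+z_j}2.$$
This polynomial is odd, and $|F(2a)|\le2^\ell$ for $a\in\{\pm1\}^\ell$. For $\sigma=\pm1$, the formula gives
$$\max_j|z_j-\sigma|\le\zeta\le1\quad\Longrightarrow\quad|F(z)-\sigma|\le2^{\ell+1}\zeta^q.\tag{7}$$

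There are two teams of $\ell$ players, which alternate as *movers* and *receivers*. Each mover $j$ picks $a_j\in\{\pm1\}$. Simultaneously one receiver, the *monitor*, picks $b\in\{0\}\cup([\ell]\times\{\pm1\})$. All other players have a single action.

A state is either *dead* or *live*, and a live state carries a sign $\sigma$. The *normalized* payoffs at a live state are as follows.

- Mover $j$ gets $-ea_j$ if $b=(j,e)$, and $0$ otherwise.
- Every receiver gets $F(2a)$.
- The monitor gets an additional $2ea_j-1$ if $b=(j,e)$.

If $b\ne0$, all later states are dead and pay $0$. If $b=0$, the next state is live, and its sign has mean $g\sigma\bar a$, where $\bar a=\ell^{-1}\sum_ja_j$. At step $H$, the choice $b=0$ instead pays each mover $\kappa g\sigma\bar a$. Players outside the teams always get $0$.

The actual reward at step $h$ is $\frac12+\kappa^h\cdot(\text{normalized payoff})$. Values and gains from step $h$ on are measured in units of $\kappa^h$, ignoring the constant $\frac12$. Normalized payoffs are bounded by $B=2^\ell+3$, so normalized values are bounded by $2B$. Note that $2B\ell\kappa\le1/4$.

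**Lemma 2.** *Fix an independent profile and a history that ends at step $h$ in a live state of sign $\sigma$. Let $R$ be the largest normalized gain that a player can obtain by deviating from there on. Suppose that*
$$R\le\kappa^{3(H-h+1)}g^{1+1/q}.$$
*Then every mover satisfies $\sigma\,\mathbb E[a_j]>0$. Moreover, the movers' values are within $g/(2\ell)$ of $0$, and the receivers' values are within $g/(2\ell)$ of $\sigma$.*

*Proof.* We use backward induction. Write $x_j=\mathbb E[a_j]$, and let $\beta_b$ be the monitor's probabilities. Let $w_i(a)$ be the expected normalized value of player $i$ at step $h+1$ after $(a,0)$. For $h=H$, set $w_i(a)=g\sigma\bar a$ for movers and $w_i(a)=0$ for receivers. Define
$$D_j=\tfrac12\mathbb E[w_j(1,a_{-j})-w_j(-1,a_{-j})],\qquad\Delta_j=\kappa\beta_0D_j-\beta_{j,1}+\beta_{j,-1}.$$
The payoff of mover $j$ is affine in $a_j$ with slope $\Delta_j$. Considering deviations at this step only, we obtain
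$$|\Delta_j|-x_j\Delta_j\le R.\tag{8}$$

Apart from the common term $F(2x)$, the monitor's actions pay $P_0=\kappa\,\mathbb E[w_{\rm mon}(a)]$ and $P_{j,e}=2ex_j-1$. Here $|P_0|\le1/4$. With $P^*=\max_bP_b$,
$$\sum_b\beta_b(P^*-P_b)\le R.\tag{9}$$

**The movers mix.** Suppose that some $|x_j|>3/4$. Then $P^*>1/2$, so the actions with $P_b\le1/4$ have total probability at most $4R$. These include $b=0$ and every $(j,e)$ with $ex_j\le0$. Hence some $(j,e)$ with $ex_j>0$ has $\beta_{j,e}\ge(1-4R)/\ell$, while $\beta_0,\beta_{j,-e}\le4R$.

For this pair, $e\Delta_j\le9R-1/\ell\le-1/(2\ell)$. The left side of (8) is then at least $1/(2\ell)>R$, a contradiction. Therefore $|x_j|\le3/4$ for all $j$, and (8) gives $|\Delta_j|\le4R$.

**The monitor usually continues.** For each $j$, one of $P_{j,1},P_{j,-1}$ is at most $-1$. By (9), that action has probability at most $2R$. Also $|\beta_{j,1}-\beta_{j,-1}|\le\kappa|D_j|+4R$. Summing over $j$,
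$$1-\beta_0\le\kappa\sum_j|D_j|+8\ell R\le\tfrac12.\tag{10}$$

**The continuation is determined.** If $h<H$, each successor history $(a,0,\sigma')$ has probability at least $8^{-\ell}\cdot\frac12\cdot\frac14=\kappa$. A player may deviate after that history only, so its normalized gain is at most $R/\kappa^2$. The induction hypothesis thus applies to all these histories. Since the teams swap roles,
$$|w_j(a)-g\sigma\bar a|\le\frac g{2\ell}\ \text{ for movers},\qquad|w_i(a)|\le\frac g{2\ell}\ \text{ for receivers}.$$
For $h=H$, these bounds hold by definition.

Consequently $g/(2\ell)\le\sigma D_j\le3g/(2\ell)$ and $|P_0|\le\kappa g$. Using $R\le\kappa^3g$ in (10) and in the definition of $\Delta_j$, we get
$$1-\beta_0\le2\kappa g,\qquad\beta_{j,\sigma}\ge\kappa\beta_0\sigma D_j-4R\ge\frac{\kappa g}{8\ell}.$$

**The sign is amplified.** By (9), both $P^*-P_0$ and $P^*-P_{j,\sigma}$ lie in $[0,\,8\ell R/(\kappa g)]$. Hence
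$$|2x_j-\sigma|=|P_{j,\sigma}|\le\kappa g+8\ell\kappa^2g^{1/q}\le2\kappa g^{1/q}.$$
In particular $\sigma x_j>0$. Independence gives $\mathbb E[F(2a)]=F(2x)$, which is within $2^{\ell+2}\kappa g$ of $\sigma$ by (7).

A receiver's value therefore differs from $\sigma$ by at most
$$2^{\ell+2}\kappa g+3(1-\beta_0)+\kappa g\le(2^{\ell+2}+7)\kappa g.$$
A mover's value has magnitude at most $(1-\beta_0)+2\kappa g\le4\kappa g$. Both bounds are at most $g/(2\ell)$. ∎

*Proof of Theorem 3.* We embed the game in $\mathcal S$. At step $h\ge2$, place the negative, positive, and dead states on the first axis at
$$0,\qquad\rho_h=g^{H-h+1},\qquad2^{1-h}.$$
Extend rewards and transition laws as functions of the first coordinate, linearly between these points and constantly beyond them. The irrelevant kernel $p_H$ is constant.

For $2\le h<H$, the transition laws at the two live states are within Wasserstein distance $g\rho_{h+1}=\rho_h$. The rewards at the two live states differ only at step $H$, by at most $2\kappa^{H+1}g\le\rho_H$. The dead state is at distance at least $2^{-h}$ from both. Its rewards differ from theirs by at most $\kappa^hB\le2^{-h}$, and for $h<H$ all next states lie in $[0,2^{-h}]$. So Assumption 1 holds for $h\ge2$.

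At step 1, every state $s$ is live, with $\sigma$ replaced by the function $\theta_\omega(s)$ of Lemma 3 (Appendix B), taking $\rho=g^{H-1}$. Choose $g$ so that
$$\kappa^{3H+1}g^{1+1/q}=2^{d+4}\ell\,\varepsilon.$$
Then $g\le2^{-H}$ for small $\varepsilon$.

Let $R(s)$ be the gain in Lemma 2 at initial state $s$. The game tree after $s$ is finite, so best responses can be chosen measurably in $s$. Any $\varepsilon$-equilibrium thus satisfies $\kappa\int R(s)\,\mathrm ds\le2\ell\varepsilon$. By Markov's inequality, the hypothesis on $R$ in Lemma 2 fails on a set of volume at most $2^{-d}/8$.

Outside that set, the sign of $\mathbb E[a_1\mid s]$ equals $\theta_\omega(s)$ whenever $|\theta_\omega(s)|=1$. Lemma 3 now gives the lower bound $4^{-d}g^{-(dH+2)}/32$. ∎

The next result, proved in Appendix A, shows that the exponent cannot grow faster.

**Theorem 4.** $N^{\rm ind}(\varepsilon)=O\big(\varepsilon^{-(dH+2)}\log(1/\varepsilon)\big)$.

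The two exponents are within a factor of two for two players, and their ratio tends to one as $q$ grows. In particular, no Nash learner has sample complexity polynomial in $H$ and $1/\varepsilon$, even for $d=1$ and $m=2$.

### 5.2 Mediated Equilibria

A mediator detects every departure from its recommendations. It can therefore rely on punishment values, which are Lipschitz. The proof is in Appendix A.

**Theorem 5.** *If $A\ge2$, then $N^{\rm med}(\varepsilon)=\widetilde\Theta(\varepsilon^{-(d+2)})$. For fixed $d$, the upper bound is polynomial in $H$.*

### 5.3 Comparison with Existing Bounds

For continuous states, Shah et al. (2020) learn the value of discounted turn-based zero-sum games with $\widetilde O(\varepsilon^{-(d+4)})$ samples, and they prove a lower bound of $\widetilde\Omega(\varepsilon^{-(d+2)})$. Theorems 2 and 3 show that general-sum games have strictly larger exponents than $d+2$ when there is no mediator.

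Saldi et al. (2024) prove existence and approximation results for general-sum games under setwise continuity, which Assumption 1 does not imply. Subramanian et al. (2023) bound the effect of a Wasserstein model error through the Lipschitz semi-norm of equilibrium values, and give sample bounds for finite state spaces. Lemma 2 shows that Assumption 1 does not control that semi-norm in our setting. Our upper bounds assume nothing about the regularity of equilibria.

Several of our tools have earlier sources. Promises and recursions on payoff sets come from Abreu et al. (1990). Judd et al. (2003) approximate such sets along finitely many directions, and MacDermed and Isbell (2009) compute them in finite stochastic games. Harris et al. (1995) showed that public randomization restores the existence of subgame-perfect equilibria in continuous games. Theorems 1 and 3 can be read as a statistical counterpart of that result.

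The mediator of Theorem 5 adapts the construction of Solan and Vieille (2002). Theorem 4 combines the averaged error bound of Metelli (2024) with randomly shifted grids (Arora, 1998). Players that amplify small payoff differences appear in Daskalakis et al. (2009) and Levy (2013). The purpose of our monitor is to make such amplification survive observed actions and threats.

## 6 Conclusions

We have determined the optimal accuracy exponents for public and mediated equilibria of Lipschitz Markov games, and shown that the exponent for Nash equilibria is of order $dH$. The exact Nash exponent for a fixed number of players remains open, within a factor of at most two. Our guarantees concern equilibria evaluated at the start of the game, and they count queries rather than computation. Subgame perfection and learning without a simulator are natural next questions.

## References

- Abreu, Pearce, and Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*.
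- Arora (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *JACM*.
- Daskalakis, Goldberg, and Papadimitriou (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*.
- Harris, Reny, and Robson (1995). The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization. *Econometrica*.
- Judd, Yeltekin, and Conklin (2003). Computing supergame equilibria. *Econometrica*.
- Levy (2013). Discounted stochastic games with no stationary Nash equilibrium: Two examples. *Econometrica*.
- Liu, Yu, Bai, and Jin (2021). A sharp analysis of model-based reinforcement learning with self-play. *ICML*.
- MacDermed and Isbell (2009). Solving stochastic games. *NeurIPS*.
- Metelli (2024). Performance improvement bounds for Lipschitz configurable Markov decision processes. arXiv preprint.
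- Rachelson and Lagoudakis (2010). On the locality of action domination in sequential decision making. *ISAIM*.
- Saldi, Arslan, and Yüksel (2024). General-sum Markov games with Borel spaces: Existence of approximate Nash equilibria via finite model approximations under setwise or weak continuity. arXiv:2411.10805, revised version.
- Shah, Somani, Xie, and Xu (2020). On reinforcement learning for turn-based zero-sum Markov games. arXiv:2002.10620.
- Shapley (1953). Stochastic games. *PNAS*.
- Solan and Vieille (2002). Correlated equilibrium in stochastic games. *Games and Economic Behavior*.
- Song, Mei, and Bai (2022). When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*.
- Subramanian, Sinha, and Mahajan (2023). Robustness and sample complexity of model-based MARL for general-sum Markov games. *Dynamic Games and Applications*.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

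## A Proofs Omitted in the Main Paper

In the lower bounds below, unspecified action sets are singletons and unspecified rewards are zero. Transitions after step 1 are constant.

### Proof of Theorem 2

We apply Lemma 3 with $\rho=g=2^{d+13}\varepsilon\le1/8$.

At step 1, two players choose $a_1,a_2\in\{\pm1\}$ and receive $(1+a_1a_2)/2$ and $(1-a_1a_2)/2$. The next sign $\sigma'$ has mean $g\theta_\omega(s)a_1$. At step 2, player 2 chooses $b\in\{\pm1\}$ and receives $(1+g\sigma'b)/2$, while player 1 receives $(1+b)/16$. We interpolate these rewards linearly in the first coordinate on $[0,g]$ and keep them constant beyond. Assumption 1 holds.

Condition on $(s,\xi_1)$. A public profile determines $x_i=\mathbb E[a_i]$ and $y(a,\sigma')=\mathbb E[b\mid a,\sigma']$, where the latter averages over $\xi_2$. Let $R_\sigma$ be the larger of the two players' conditional gains if $\theta_\omega(s)$ were $\sigma\in\{\pm1\}$. It is a known function of $(x,y,\sigma)$. We claim that
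$$\max(R_1,R_{-1})\ge t,\qquad t=g/256.\tag{11}$$

Suppose otherwise. The total payoff of player $i$ is affine in $a_i$, with a slope $\Delta_i(\sigma)$, and $|\Delta_i|-x_i\Delta_i<t$ for both signs. The step-2 rewards have range at most $1/8$, so
$$|\Delta_1-x_2/2|\le1/16,\qquad|\Delta_2+x_1/2|\le1/16.$$
If $|x_1|>1/2$, these inequalities force $|x_2|>1/2$ and $x_1x_2<0$. If $|x_2|>1/2$, they force $|x_1|>1/2$ and $x_1x_2>0$. Hence $|x_1|,|x_2|\le1/2$, and therefore $|\Delta_1(\sigma)|<2t$ for both signs.

Each pair $(a,\sigma')$ now has probability at least $1/64$. By playing $b=\sigma'$ after it, player 2 gains at least $g(1-\sigma'y(a,\sigma'))/128$. Thus $\sigma'y(a,\sigma')\ge1/2$, and $y(a,1)-y(a,-1)\ge1$ for every $a$.

The continuation payoff of player 1 after $a$ is
$$\tfrac1{16}+\tfrac1{32}\Big(y(a,1)+y(a,-1)+g\sigma a_1\big(y(a,1)-y(a,-1)\big)\Big).$$
It follows that $\Delta_1(1)-\Delta_1(-1)\ge g/16>4t$. This contradiction proves (11).

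Let $\widehat\theta(s)$ be a sign minimizing $\mathbb E_{\xi_1}[R_\sigma]$. At a core state where this guess is wrong, (11) shows that the expected value of $R_{\theta_\omega(s)}$ is at least $t/2$. In an $\varepsilon$-equilibrium, the two players' gains sum to at most $2\varepsilon$. Such states therefore have volume at most $4\varepsilon/t=2^{-d}/8$. Lemma 3 gives the bound $4^{-d}g^{-(2d+2)}/32$. ∎

### Proof of Theorem 4

Set $\alpha=\varepsilon/(12HA^{H+1})$ and $\eta_h=(\alpha/(2dH))^{H-h+1}$ for $h\le H+1$. For each $h$, partition $\mathcal S$ by a grid of side $\eta_h$ with an independent uniform shift. Let $z_h(s)$ be the lower corner of the cell containing $s$, clipped to $\mathcal S$.

Start from $\widehat V_{H+1}=0$. At each representative $z$ and each $a$, let $\widehat Q_h(z,a)\in\mathbb R^m$ be the empirical estimate of $(r_h+p_h\widehat V_{h+1})(z,a)$. At state $s$, the output profile plays a Nash equilibrium of the one-shot game $\widehat Q_h(z_h(s),\cdot)$, and $\widehat V_h(s)$ is its payoff vector. By (2), $O(\alpha^{-(dH+2)}\log(1/\alpha))$ queries make all estimates $\alpha$-accurate with probability at least $7/8$.

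Let $\chi_h(s,a)$ be the total variation distance between the laws of the step-$(h+1)$ cell under $p_h(\cdot|s,a)$ and under $p_h(\cdot|z_h(s),a)$. Since $\widehat V_{h+1}$ is constant on cells and takes values in $[0,H]^m$, the residual
$$b_h(s)=\max_a\big\|\widehat Q_h(z_h(s),a)-(r_h+p_h\widehat V_{h+1})(s,a)\big\|$$
is at most $2\alpha+H\sum_a\chi_h(s,a)$.

The grid at step $h+1$ separates two points at distance $t$ with probability at most $dt/\eta_{h+1}$. Condition on the shift at step $h$, and apply this to an optimal coupling of the two transition laws. We obtain
$$\mathbb E[\chi_h(s,a)]\le d\eta_h/\eta_{h+1}=\alpha/(2H).$$

Let $\nu_h$ be the law of $s_h$ under uniformly random joint actions. It does not depend on the shifts, and the law of $s_h$ under any profile is at most $A^H\nu_h$. By Markov's inequality, with probability at least $7/8$,
$$H\sum_{h,a}\int\chi_h(s,a)\,\nu_h(\mathrm ds)\le4HA\alpha.$$

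By telescoping, the return of player $i$ under the output profile is at least $\int\widehat V_{1,i}\,\mathrm d\mu$ minus the expected sum of the residuals. By the one-shot Nash property, the return of any deviation is at most $\int\widehat V_{1,i}\,\mathrm d\mu$ plus the expected sum of the residuals under that deviation. Hence, with probability at least $3/4$,
$$\mathrm{Gap}\le2A^H\sum_h\int b_h\,\mathrm d\nu_h\le2A^H(2H\alpha+4HA\alpha)\le\varepsilon.\qquad∎$$

### Proof of Theorem 5

**Upper bound.** Define the punishment values by $V_{i,H+1}=0$ and
$$Q_{i,h}=r_{h,i}+p_hV_{i,h+1},\qquad V_{i,h}(s)=\min_y\max_{a_i}Q_{i,h}(s,a_i,y),$$
where $y$ ranges over joint distributions of the other players' actions. By (1) and induction, these functions are $H$-Lipschitz.

Estimate them backward on a grid of spacing at most $\alpha/H$, extending the estimates from the nearest grid point. Use (2) with $\delta=1/4$ to make every empirical mean $\alpha$-accurate. Each step adds error at most $2\alpha$, so $\|\widehat Q_{i,h}-Q_{i,h}\|\le\zeta$, where $\zeta=2H\alpha$.

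The mediator draws its recommendations from a Nash equilibrium $x$ of the one-shot game $(\widehat Q_{i,h}(s,\cdot))_i$. Once a player $i$ disobeys, it draws all later recommendations to the others from a minimizer $y$ for $\widehat Q_{i,h}$, and recommends a fixed action to $i$.

Under $x$, the expectation of $Q_{i,h}$ is at least $V_{i,h}-2\zeta$. Against $y$, it is at most $V_{i,h}+2\zeta$ for every $a_i$. By backward induction, the obedient value is at least $V_{i,h}-2\zeta(H-h+1)$, and a punished player obtains at most $V_{i,h}+2\zeta(H-h+1)$.

Suppose that player $i$ first disobeys at step $h$, playing $a_i'$ when told $a_i$. Their continuation payoff is at most
$$Q_{i,h}(s,a_i',x_{-i})+2\zeta(H-h)\le Q_{i,h}(s,a_i,x_{-i})+2\zeta H.$$
Obeying from then on gives at least $Q_{i,h}(s,a_i,x_{-i})-2\zeta H$. Conditioning on the first disobedience yields $\mathrm{Gap}\le4\zeta H=8H^2\alpha$. Taking $\alpha=\varepsilon/(8H^2)$ uses $AH^7(CH^3)^d\varepsilon^{-(d+2)}$ queries, up to logarithmic factors.

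**Lower bound.** We apply Lemma 3 with $\rho=1$ and $g=2^{d+4}\varepsilon$. One player chooses $a\in\{\pm1\}$ at step 1, and the next sign has mean $g\theta_\omega(s)a$. That player's reward at step 2 is the first coordinate of the state.

Let $\widehat\theta(s)$ be the sign of $\mathbb E[a\mid s]$, with ties broken arbitrarily. At a core state where this guess is wrong, playing $\theta_\omega(s)$ gains at least $g/2$. In an $\varepsilon$-equilibrium, such states have volume at most $2\varepsilon/g=2^{-d}/8$. Lemma 3 concludes the proof. ∎

## B Technical Lemmas

All three lower bounds use the following instance of Assouad's method (see Tsybakov, 2009).

Let $0<g\le1/2$, $0<\rho\le1$, and $k=\lfloor1/(2g\rho)\rfloor$. Divide $\mathcal S$ into $M=k^d$ equal cubes. For $\omega\in\{\pm1\}^M$ and $s$ in cube $c$, put
$$\theta_\omega(s)=\omega_c\min\{1,\,4k\,\mathrm{dist}(s,\partial c)\}.$$
This function is $4k$-Lipschitz. The *core* $\{s:|\theta_\omega(s)|=1\}$ does not depend on $\omega$ and has volume $2^{-d}$.

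**Lemma 3.** *Consider games indexed by $\omega$, with uniform $\mu$ and deterministic rewards, that differ only in $p_1$. Suppose that, for each $a$, one of the following holds:*

- *$p_1(\cdot|s,a)$ is a fixed point mass;*
- *$p_1(\cdot|s,a)$ draws a sign with mean $g\theta_\omega(s)\psi(a)$, where $|\psi(a)|\le1$, and moves to $0$ if the sign is negative and to $(\rho,0,\dots,0)$ otherwise.*

*Then $p_1$ satisfies Assumption 1.*

*Suppose also that each profile determines a measurable guess $\widehat\theta:\mathcal S\to\{\pm1\}$, by a rule that does not depend on $\omega$. Suppose that, for every $\varepsilon$-equilibrium of game $\omega$, the guess differs from $\theta_\omega$ on at most one eighth of the core. Then any learner that succeeds with probability at least $3/4$ in all these games needs at least $(4g\rho)^{-d}/(32g^2)$ queries.*

*Proof.* The Wasserstein distance between the laws at $s$ and $\bar s$ is at most
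$$\tfrac12g\rho\,|\theta_\omega(s)-\theta_\omega(\bar s)|\le2kg\rho\,\|s-\bar s\|\le\|s-\bar s\|.$$

Let $\mathbb P_\omega$ be the law of the transcript of a learner with $n$ queries. Let $\omega^c$ be $\omega$ with coordinate $c$ flipped. Two signs with means $t$ and $-t$, where $|t|\le1/2$, have Kullback–Leibler divergence $t\log\frac{1+t}{1-t}\le4t^2$. Each query depends on at most one coordinate of $\omega$, so the chain rule gives
$$\sum_c\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^c})\le4g^2n.$$

Suppose that $n\le M/(32g^2)$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^c})$ over $\omega$ and $c$ is at most $1/4$.

At a core point of cube $c$, the probability of a wrong guess, averaged over the pair $\omega,\omega^c$, is at least $(1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^c}))/2$. For uniform $\omega$, the expected wrong fraction of the core is therefore at least $3/8$. A successful learner makes it at most $\frac34\cdot\frac18+\frac14=\frac{11}{32}<\frac38$, a contradiction. The result follows from $k\ge1/(4g\rho)$. ∎
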